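# How close can we get to tilting?

Claude

*Autonomous unpublished manuscript*

## Optimal finite-particle rules for reward guidance in flow and diffusion models

**Abstract.** Inference-time reward guidance estimates the Doob drift from $k$ posterior samples per step. Dandapanthula and Boffi showed that the usual plug-in estimator is strongly biased, that extra particles help very slowly, and that damping the reward scale removes the bias for isotropic Gaussians. We determine how much bias must remain when the estimator can be redesigned freely. For Gaussian targets and concave quadratic rewards with condition number $\kappa$, the least worst-case relative bias of **any estimator** using the samples, their rewards and their reward gradients is exactly $1/T_{2k}\big(\frac{\kappa+1}{\kappa-1}\big)$, where $T_n$ is the Chebyshev polynomial. For rules that weight particles by their rewards, the answer has $T_k$ in place of $T_{2k}$, and it is attained by a higher-order form of damping built from sample cumulants. Thus $\Theta(\sqrt\kappa\log(1/\epsilon))$ particles are necessary and sufficient, uniformly in the dimension. We prove a corresponding sharp bound for the generated samples. For sub-Gaussian targets and arbitrary rewards of range $R$, the optimal total variation error of a reweighting rule is $\tanh(\lambda R/4)^k$, up to factors polynomial in $k$.

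## 1 Introduction

Given a flow model for a distribution $\rho_1$, a reward $r$ and an inverse temperature $\lambda>0$, reward guidance aims to sample the tilt $\tilde\rho_1\propto\rho_1e^{\lambda r}$. The exact correction to the velocity involves the gradient of $\log\mathbb E[e^{\lambda r}]$ under the denoising posterior. Implementations replace this expectation by an average over $k$ particles [3, 4].

Dandapanthula and Boffi [1] identified this replacement as a source of reward hacking. Monte Carlo noise averages out as the step size shrinks, but the bias stays. For a Gaussian target and a quadratic reward, one particle contracts the covariance exponentially in $\lambda$, and $k$ particles move the output by only $O(\sqrt{\log k})$. They also found that a damped reward scale makes a single particle exact when target and reward are isotropic.

These findings are far apart. The first suggests that the bias costs exponentially many particles to remove, and the second that a better formula might remove it with one. We ask:

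> *What is the smallest error that any guidance rule can achieve with $k$ particles?*

Our **main contributions** are:

1. We find the exact minimax bias for Gaussian targets with quadratic rewards, both among reweighting rules and among all first-order estimators (Theorem 1). The lower bounds come from a linear identity that every estimator satisfies across a finite family of instances.
2. We introduce *cumulant damping*, an optimal reweighting rule. It approximates the tilt at a geometric rate in $k$ that does not depend on the dimension (Proposition 2 and Theorem 3).
3. We show that errors at different times cannot cancel enough to evade the square-root requirement (Theorem 4), and we quantify the variance that low bias forces (Proposition 5).
4. For multimodal targets and bounded rewards, we find the optimal exponential rate in $k$. No reweighting rule recovers mode weights with $k\ll e^{\lambda R/2}$ (Theorem 6).

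## 2 Background on reward guidance

### 2.1 Guided flows

Let $I_t=(1-t)I_0+tX$, with $I_0\sim\mathcal N(0,I_d)$ and $X\sim\rho_1$ independent. Write $p_{1|t}(\cdot\,|\,x)$ for the law of $X$ given $I_t=x$, with mean $m=m_t(x)$ and covariance $C$. As in [1], we use the memoryless noise schedule [2] and pass to the limit of vanishing step size. A guidance term $u_t$ then gives the ODE

$$\dot x_t=\frac{m_t(x_t)+v_t(x_t)-x_t}{1-t},\qquad x_0\sim\mathcal N(0,I_d),\qquad v_t:=\frac{(1-t)^2}{t}\,u_t. \tag{1}$$

We call $v$ the *guidance field*. Differentiating Bayes' formula gives

$$\frac{(1-t)^2}{t}\nabla_x\mathbb E[f(X)\mid I_t=x]=\mathbb E[f(X)(X-m)\mid I_t=x]. \tag{2}$$

Exact guidance takes $u_t=\nabla\log h_t$, where $h_t(x)=\mathbb E[e^{\lambda r(X)}\mid I_t=x]$. Its field is $v^*=\tilde m-m$, where $\tilde m$ is the posterior mean for the target $\tilde\rho_1$. With this field, $x_t$ has the interpolant marginal $\tilde\rho_t$ of the tilt.

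### 2.2 Finite-particle rules

Draw $X^{(1)},\dots,X^{(k)}$ independently from $p_{1|t}(\cdot\,|\,x)$, and put $Y_i=\lambda r(X^{(i)})$.

**First-order estimators.** Such an estimator is any measurable $\mathbb R^d$-valued function, of polynomial growth, of $\big(X^{(i)},r(X^{(i)}),\nabla r(X^{(i)})\big)_{i\le k}$. It may depend arbitrarily on $t$, $x$, $\lambda$, $d$ and $\rho_1$. Its guidance field is its expectation.

**Reweighting rules.** Such a rule is a function $W_t(y)$, continuous on $[0,1]\times\mathbb R^k$ and of polynomial growth in $y$ uniformly in $t$. Its field is

$$v_t(x)=\mathbb E\big[W_t(Y_1,\dots,Y_k)\,(X^{(1)}-m)\big]. \tag{3}$$

The rule may be tuned to $\lambda$ and to the class of problems, but it is the same for all instances in the class.

By (2), the guidance term $\nabla_x\mathbb E[G_t(Y_1,\dots,Y_k)]$ of a symmetric statistic $G_t$ corresponds to $W_t=kG_t$. This is the mean of backpropagating $G_t$ through the posterior sampler whenever differentiation and expectation commute. Examples of reweighting rules include:

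- the plug-in rule $G=\log\frac1k\sum_ie^{Y_i}$;
- its damped versions, which replace $\lambda$ by a continuous schedule $\lambda_t$;
- the gradient-free rule $W=ke^{Y_1}/\sum_ie^{Y_i}$ of [4].

Formula (3) remains meaningful for discontinuous rewards and atomic targets, where backpropagation may return zero.

**Chebyshev numbers.** For $\kappa>1$, set

$$\beta(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_k(\kappa)=\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2\beta^k}{1+\beta^{2k}}.$$

The polynomial $Q_{k,\kappa}(\theta)=\varepsilon_k(\kappa)\,T_k\big(1-\frac{2\theta}{\kappa-1}\big)$ equals $1$ at $\theta=-1$. Hence there is a polynomial $p_{k,\kappa}$ of degree $k-1$ with

$$1-(1+\theta)\,p_{k,\kappa}(\theta)=Q_{k,\kappa}(\theta),\qquad |Q_{k,\kappa}|\le\varepsilon_k(\kappa)\ \text{ on }[0,\kappa-1]. \tag{4}$$

## 3 Related work

**Finite-particle guidance.** Potaptchik et al. [4] and Zhu et al. [5] prove convergence of particular Monte Carlo guidance schemes, at rates polynomial in $1/k$. Our starting point is the bias analysis of [1]. Takakura et al. [6] exhibit the bias of score-function estimators and advocate the field with $W=Y_1$ as a way of improving reward. Guo et al. [7] analyze finite-sample attenuation on a two-mode mixture. These works study given estimators. We are not aware of an earlier guidance lower bound that covers all of them.

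**Debiasing and correction.** Jackknife methods reduce bias to $O(k^{-j})$ for any fixed $j$ in variational inference [11] and conditional sampling [12]. Cumulant expansions of free energies go back to Zwanzig [13], and unbiased sample cumulants to Fisher [14]. Other methods correct whole trajectories by reweighting [9] or Metropolis steps [8], and lie outside our model. Measuring guidance error by the residual of a transport equation, as we do for Theorem 6(i), is in the spirit of [9, 10].

**Polynomial methods.** Unbiased estimation of a best polynomial approximation is a standard device in functional estimation [15, 16]. Kong and Valiant [17] apply it to inverse covariances using products of independent samples, and our optimal first-order estimator uses that idea. Square-root lower bounds are known for adaptive matrix-vector queries in linear systems [18] and Gaussian sampling [19]. Eldan [20] gives a sample lower bound for inverse covariances. Those results limit the accuracy of one run of an algorithm. A guided flow depends only on the *expectation* of its estimator, which may have arbitrarily large variance, so we need exact identities in place of approximate indistinguishability.

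## 4 Theoretical results

### 4.1 Within-mode reward hacking

Fix $\lambda,\sigma>0$. Let $\mathcal G$ be the class of instances, in all dimensions, with

$$\rho_1=\mathcal N(\mu,\Sigma),\quad 0\prec\Sigma\preceq\sigma^2I,\qquad r(x)=-(x-a)^\top A(x-a),\quad 0\preceq A\preceq I.$$

The setting of [1] is $A=I$. We do not assume that $A$ and $\Sigma$ commute. Denote the tilt by $\mathcal N(\tilde\mu,\tilde\Sigma)$, and put

$$\sigma_{1|t}^2=\frac{\sigma^2(1-t)^2}{(1-t)^2+t^2\sigma^2},\qquad \kappa_t=1+2\lambda\sigma_{1|t}^2,\qquad \kappa=\kappa_0.$$

The damping schedule of [1] is $\lambda_t=\lambda/\kappa_t$. With $H=2\lambda A$, $\Theta=C^{1/2}HC^{1/2}$ and $w=C^{-1/2}(m-a)$, completing the square gives

$$C^{-1/2}v^*=-\Theta(I+\Theta)^{-1}w,\qquad 0\preceq\Theta\preceq(\kappa_t-1)I. \tag{5}$$

#### 4.1.1 The least possible bias

The *relative bias* of a rule at time $t$ is the least $\varepsilon$ such that

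$$\|C^{-1/2}(v_t(x)-v_t^*(x))\|\le\varepsilon\,\|C^{-1/2}v_t^*(x)\|$$

for all $x$ and all instances in $\mathcal G$.

**Theorem 1 (Exact minimax bias).** *Let $t\in(0,1)$ and $k\ge1$.*

*(i) The least relative bias of a $k$-particle reweighting rule is $\varepsilon_k(\kappa_t)$. The lower bound already holds for $A=I$ and $d=3k+1$.*

*(ii) The least relative bias of a $k$-particle first-order estimator is $\varepsilon_{2k}(\kappa_t)$.*

The proof is in Appendices B.2 and B.3. For $\kappa_t\ge2$ and $\epsilon\le1/2$, relative bias $\epsilon$ therefore takes $\Theta(\sqrt{\kappa_t}\log(1/\epsilon))$ particles. Unrestricted use of the samples and gradients is worth exactly a doubling of $k$. Part (ii) covers clipped and normalized gradients, including the unit-norm rescaling used in the experiments of [1].

The idea behind (i) is as follows. Deleting two coordinates of curvature $\theta$ multiplies the Laplace transform of each particle's reward by a factor linear in $\theta$. The rule's response in a direction of curvature $\theta$ divides out one of these $k$ factors. Across suitably paired instances and directions, the response of *every* rule is thus a polynomial of degree $k-1$ in $\theta$, while (5) asks for $1/(1+\theta)$. In (ii), a $k\times k$ determinant and its adjugate play the same roles.

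#### 4.1.2 Cumulant damping

For $j\le k$, let $\hat c_j(Y_1,\dots,Y_k)$ be Fisher's symmetric unbiased estimator of the $j$th cumulant. It is a homogeneous polynomial of degree $j$, and it is shift invariant for $j\ge2$ [14]. For example, $\hat c_1$ and $\hat c_2$ are the sample mean and variance.

**Proposition 2 (Cumulant damping).** *Let $p(\theta)=\sum_{j=1}^k\gamma_j(-\theta)^{j-1}$. On every instance in $\mathcal G$, the statistic*

$$\boxed{\,G=\sum_{j=1}^k\frac{\gamma_j}{j!}\,\hat c_j(Y_1,\dots,Y_k)\,}$$

*has guidance field $C^{-1/2}v=-\Theta\,p(\Theta)\,w$. For $p=p_{k,\kappa_t}$, its relative bias is at most $\varepsilon_k(\kappa_t)$.*

The proof is in Appendix B.1. Like reward damping, this rule needs only the scalar $\sigma$. With two particles, it differentiates

$$G_t=\frac{4\kappa_t(Y_1+Y_2)+2(Y_1-Y_2)^2}{\kappa_t^2+6\kappa_t+1}.$$

If $\Theta$ has at most $k$ distinct eigenvalues and they are known, interpolating $1/(1+\theta)$ at them makes the rule exact. The case $k=1$ is the schedule of [1].

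The Gaussian experiment in [1] has $\kappa=4$. For that value and $k=1,2,4,8$, the bound $\varepsilon_k(\kappa)$ is approximately $0.60$, $0.22$, $0.025$ and $0.0003$, in every dimension.

The small bias carries over to the samples.

**Theorem 3 (Convergence of cumulant damping).** *Take any instance in $\mathcal G$. Let $x_1$ and $x_1^*$ be the outputs of (1) from the same seed $x_0$, under cumulant damping with $p_{k,\kappa_t}$ and under exact guidance. With $J=\frac\pi2+\frac14\log\operatorname{cond}(\Sigma)$,*

$$\|\tilde\Sigma^{-1/2}(x_1-x_1^*)\|\le\big(e^{(\kappa-1)J\varepsilon_k(\kappa)}-1\big)\big(\|x_0\|+2\|\Sigma^{-1/2}(\mu-a)\|\big).$$

The proof (Appendix B.4) applies Grönwall's inequality in coordinates that freeze the exact flow. The first factor is at most $\epsilon$ for some $k=O(\sqrt\kappa\log(\kappa J/\epsilon))$.

#### 4.1.3 A lower bound for the generated samples

A biased field need not spoil the output, because errors at different times can cancel. For instance, take $A=I$, one particle, and $\lambda_t=\min\{\lambda,s/2\}$ with $s=t^2/(1-t)^2$. By the calculation in (9) below, the log-variance along an eigenvalue $\varsigma$ of $\Sigma$ drops by

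$$\int_0^\infty\frac{\min\{2\lambda,s\}\,\varsigma^2}{(1+s\varsigma)^2}\,ds=\log(1+2\lambda\varsigma).$$

This is the exact tilted covariance for every $\Sigma$. We now show that anisotropic rewards rule out such cancellation.

Let $v^{(1)}$ be the field of the one-particle plug-in rule. Call a reweighting rule *stable* if there is a constant $B$ such that $|\langle v_t(x),u\rangle|\le B\,|\langle v^{(1)}_t(x),u\rangle|$ for all $t$ and $x$, all instances with $\Sigma=\sigma^2I$, and all eigenvectors $u$ of $A$. The size of $B$ is irrelevant. Cumulant damping is stable. By Lemma 8, so is every rule that is uniformly Lipschitz in $Y_1$, including all the examples in Section 2.2.

Define

$$\Delta_k(\kappa)=\min_{\deg q\le k,\ q(0)=0}\ \max_{0\le\theta\le\kappa-1}|\log(1+\theta)-q(\theta)|.$$

**Theorem 4 (Least distortion of the output).** *Let $\rho_1=\mathcal N(0,\sigma^2I_d)$ and $a=0$.*

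*(i) One stable $k$-particle rule outputs, for every $d$ and $A$, a centered Gaussian with*
$$e^{-\Delta_k}\tilde\Sigma\preceq\operatorname{Cov}(x_1)\preceq e^{\Delta_k}\tilde\Sigma.$$

*(ii) There are matrices $A_N$, with at most $k+1$ spectral projections $\Pi_j$ each of rank $2N$, for which every stable $k$-particle rule satisfies*
$$\max_j\left|\log\frac{\|\Pi_jx_1\|^2}{\operatorname{tr}(\Pi_j\tilde\Sigma)}\right|\ge\Delta_k-o_{\mathbb P}(1)\qquad(N\to\infty).$$
*For a sample from the tilt, the left side is $o_{\mathbb P}(1)$.*

*(iii) With $\beta=\beta(\kappa)$, we have $\frac13\beta^{4k}\le\Delta_k\le\frac{2\sqrt\kappa}{k}\beta^k$.*

The proof is in Appendix B.5. For $\kappa\ge2$ and $\epsilon\le1/10$, distortion $\epsilon$ again takes $\Theta(\sqrt\kappa\log(1/\epsilon))$ particles, however the rule varies with time.

#### 4.1.4 The price in variance

**Proposition 5 (Low bias forces large weights).** *Fix $t\in(0,1)$, $j\ge1$ and $\varepsilon<\varepsilon_j(\kappa_t)$. Suppose a reweighting rule, with any number of particles, has relative bias at most $\varepsilon$ on the instances of dimension $d=(j+1)N$. Then on some such instance with $w=0$,*

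$$\operatorname{Var}W_t(Y_1,\dots,Y_k)\ge c\,d^{\,j+1},$$

*where $c>0$ depends only on $j$, $\varepsilon$ and $\kappa_t$. Cumulant damping with $j+1$ particles has $\operatorname{Var}W_t=O(d^{\,j+1})$ whenever $\|w\|^2=O(d)$.*

The proof is in Appendix B.6. The weights of cumulant damping thus grow with the smallest power of $d$ that its bias allows.

A Lipschitz $W_t$ has variance $O(d)$ at $w=0$. Taking $j=1$ shows that the plug-in rule, with any fixed $k$ and any damping, has relative bias at least $\varepsilon_1(\kappa_t)$. In the worst case, it does no better than one optimally damped particle.

### 4.2 Mode selection

Let $\mathcal B$ be the class of all sub-Gaussian targets, in all dimensions, with measurable rewards $0\le r\le R$. It contains every finite Gaussian mixture with a step reward of height $R$. Define

$$\operatorname{err}(W)=\sup_{\mathcal B}\ \limsup_{t\uparrow1}\ \operatorname{TV}\big(\operatorname{law}(x_t),\tilde\rho_t\big).$$

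Write $p_{k,e^{\lambda R}}(\theta)=\sum_{j=1}^ka_j\theta^{j-1}$, and consider the rule

$$\boxed{\,W=\sum_{j=1}^ka_j\prod_{i=1}^j\big(e^{Y_i}-1\big),\,} \tag{6}$$

extended outside $[0,\lambda R]^k$ by clipping its arguments.

**Theorem 6 (Optimal mode selection).** *Let $\varepsilon_k=\varepsilon_k(e^{\lambda R})$.*

*(i) The rule (6) has $\operatorname{err}(W)\le(k^2+3\lambda R)\,\varepsilon_k$.*

*(ii) Every $k$-particle reweighting rule has $\operatorname{err}(W)\ge\dfrac{1-e^{-\lambda R}}{512\,k^2}\,\varepsilon_k$.*

*(iii) If $k\le e^{\lambda R/2}/15$, every such rule has $\operatorname{err}(W)\ge1/256$.*

*In particular, $\big(\inf_W\operatorname{err}(W)\big)^{1/k}\to\tanh(\lambda R/4)$ as $k\to\infty$.*

The proof is in Appendices B.7 and B.8. The upper bound holds at every $t<1$, so it passes to any weak limit of the output. The lower bounds need no stability assumption. They use four point masses in the plane, and the error is in the probability assigned to two widely separated groups of modes.

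## 5 Conclusion

Better estimators can reduce the finite-particle bias of reward guidance geometrically in $k$, and Chebyshev approximation sets the limit. The number of particles needed scales as the square root of a condition number. That number is $1+2\lambda\sigma^2$ within a Gaussian mode and $e^{\lambda R}$ across modes.

**Limitations and future work.** We count particles per step in the small-step limit of [1]. The optimal rules have large variance, and we make no claim about their total running time or empirical performance. Estimators that query the reward adaptively, use its Hessian, or reuse particles across steps are outside our model. The lower bounds for samples cover reweighting rules only, and Theorem 6 leaves a gap polynomial in $k$. The best tradeoff between particles and steps remains open.

## Appendix A. Further background

### A.1 A change of variables

Put $\tau=t/(1-t)$ and $z=x/(1-t)$. The posterior is proportional to $e^{\tau\langle z,X\rangle-\tau^2\|X\|^2/2}\rho_1(dX)$, and (1) becomes

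$$\frac{dz}{d\tau}=m+v,\qquad z_0\sim\mathcal N(0,I). \tag{7}$$

When $v=0$, the law of $z_\tau$ is that of $\tau X+I_0$. For a Gaussian target, $C=(\Sigma^{-1}+\tau^2I)^{-1}$ and $m=\mu+\tau C(z-\tau\mu)$.

### A.2 Polynomial approximation

We use four classical facts about the uniform norm [21].

- *Markov's inequality.* A polynomial $P$ of degree at most $k$ on an interval $I$ satisfies $\|P'\|\le2k^2\|P\|/|I|$.
- *Bernstein's inequality.* A trigonometric polynomial $f$ of degree at most $k$ satisfies $\|f'\|\le k\|f\|$.
- The Fejér operator $\mathsf F_n$, with Fourier multiplier $(1-|j|/n)_+$, has norm one.
- On a compact interval, the distance from a continuous function to a $k$-dimensional space of continuous functions equals the distance computed on some set of at most $k+1$ points.

**Lemma 7 (Dual form of Chebyshev's bound).** *For every $\varepsilon<\varepsilon_k(\kappa)$, there are distinct nodes $\theta_0,\dots,\theta_k\in(0,\kappa-1]$ and positive weights $\pi_j$ summing to one such that*

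$$\sum_j\pi_j\,|1-(1+\theta_j)p(\theta_j)|\ge\varepsilon\qquad\text{whenever }\deg p<k.$$

*Proof.* Let $T$ be the degree-$k$ Chebyshev polynomial of $[\eta,\kappa-1]$, with $\eta>0$ small. Let $\theta_j$ be its extremal points, and let $L_j$ be the Lagrange basis polynomials evaluated at $-1$. Both $L_j$ and $T(\theta_j)=\pm1$ alternate in sign, so
$$\sum_j|L_j|=|T(-1)|=1/\varepsilon_k\big(\kappa/(1+\eta)\big).$$
For $Q=1-(1+\theta)p$, we have $1=Q(-1)=\sum_jL_jQ(\theta_j)$. Take $\pi_j\propto|L_j|$ and $\eta$ small enough. ∎

We say that $(c_j)$ *annihilates degree $<k$* if $\sum_jc_jp(\theta_j)=0$ whenever $\deg p<k$. A vector orthogonal to all such $(c_j)$ has the form $(p(\theta_j))_j$ with $\deg p<k$.

## Appendix B. Omitted proofs

For instances in $\mathcal G$, we whiten each particle:

$$\xi=C^{-1/2}(X-m)\sim\mathcal N(0,I),\qquad Y=-\tfrac12(\xi+w)^\top\Theta(\xi+w),\qquad g=-\lambda C^{1/2}\nabla r(X)=\Theta(\xi+w).$$

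### B.1 Proof of Proposition 2

Let $c_j(x)$ be the $j$th posterior cumulant of $Y$. The function $\log\mathbb E[e^{\alpha Y}]=\sum_jc_j(x)\alpha^j/j!$ is quadratic in $x$, with coefficients analytic near $\alpha=0$. Applying (5) with reward scale $\alpha\lambda$ gives

$$\frac{(1-t)^2}{t}\,C^{-1/2}\nabla_x\log\mathbb E[e^{\alpha Y}]=-\alpha\Theta(I+\alpha\Theta)^{-1}w=\sum_{j\ge1}\alpha^j(-\Theta)^jw.$$

Since $\mathbb E[G]=\sum_j\gamma_jc_j/j!$, comparing coefficients gives $C^{-1/2}v=\sum_j\gamma_j(-\Theta)^jw=-\Theta p(\Theta)w$.

For $p=p_{k,\kappa_t}$, equation (4) gives $C^{-1/2}(v-v^*)=-Q_{k,\kappa_t}(\Theta)\,C^{-1/2}v^*$, which proves the bias bound. The coefficients extend continuously to $t=1$, because $Q_{k,\kappa}(\theta)\to(-\theta)^k$ as $\kappa\downarrow1$. ∎

### B.2 Proof of Theorem 1(i)

**Lemma 8 (Every reweighting rule is a spectral filter).** *On $\mathcal G$, we have $C^{-1/2}v=-\Theta\varphi(\Theta)w$, where for $\theta>0$*

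$$\varphi(\theta)=\theta^{-1}\,\mathbb E\big[W_t(Y_1,Y_2,\dots,Y_k)-W_t(Y_1-\theta\,\Xi,Y_2,\dots,Y_k)\big]$$

*and $\Xi$ is an independent standard exponential variable.*

*Proof.* Work in an eigenbasis of $\Theta$, and let coordinate $l$ have eigenvalue $\theta$. For $s\ge0$, completing the square gives

$$\mathbb E[\xi_le^{sY}]=-\frac{s\theta w_l}{1+s\theta}\,\mathbb E[e^{sY}]=-w_l\,\mathbb E\big[e^{sY}-e^{s(Y-\theta\Xi)}\big].$$

By uniqueness of Laplace transforms, $\mathbb E[\xi_lf(Y)]=-w_l\,\mathbb E[f(Y)-f(Y-\theta\Xi)]$ for all measurable $f$ of polynomial growth. Apply this in (3), conditionally on $Y_2,\dots,Y_k$. ∎

Suppose that $\Theta$ has distinct positive eigenvalues $\theta_l$ with multiplicities $2n_l$, where $n_l$ may be a half-integer. Let $\omega_l$ be the norm of the component of $w$ in the $l$th eigenspace. Then

$$M_{n,\omega}(s):=\mathbb E[e^{sY}]=\prod_l(1+s\theta_l)^{-n_l}\exp\Big(-\frac{s\theta_l\omega_l^2}{2(1+s\theta_l)}\Big).$$

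Write $\varphi_j(n,\omega)$ for $\varphi(\theta_j)$ on this instance. It is continuous in $\omega$. It is also the integral of $W_t$ against a signed measure on $(-\infty,0]^k$ that has all moments and has Laplace transform

$$\frac{s_1}{1+s_1\theta_j}\prod_{i=1}^kM_{n,\omega}(s_i). \tag{8}$$

Let $e_j$ denote the $j$th unit vector in the space of multiplicities.

**Lemma 9 (Polynomial identity).** *If all $n_l>1$ and $(c_j)$ annihilates degree $<k$, then $\sum_jc_j\,\varphi_j(n-e_j,\omega)=0$.*

*Proof.* We have $M_{n-e_j,\omega}(s)=(1+s\theta_j)M_{n,\omega}(s)$. For the instance $n-e_j$, the transform (8) is therefore

$$s_1\prod_{i=1}^kM_{n,\omega}(s_i)\cdot\prod_{i=2}^k(1+s_i\theta_j).$$

This is a fixed polynomial of degree $<k$ evaluated at $\theta_j$. The combination of the signed measures with coefficients $c_j$ has zero Laplace transform, so it vanishes. ∎

To prove the lower bound, fix $\varepsilon<\varepsilon_k(\kappa_t)$ and take the nodes of Lemma 7. Put $n=(3/2,\dots,3/2)$. Each instance $n-e_j$ has dimension $3k+1$. It is realized with $A=I$ by taking $\Sigma^{-1}=2\lambda\Theta^{-1}-\tau^2I\succeq\sigma^{-2}I$, and any $w$ is realized by a choice of $a$.

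Let $w\to0$ within the $j$th eigenspace. By Lemma 8 and (5), the relative bias is at least $|1-(1+\theta_j)\varphi_j(n-e_j,0)|$. By Lemma 9, these values of $\varphi_j$ lie on a polynomial of degree $<k$. Lemma 7 then shows that the bias is at least $\varepsilon$. Let $\varepsilon\uparrow\varepsilon_k(\kappa_t)$. Proposition 2 gives the matching upper bound. ∎

### B.3 Proof of Theorem 1(ii)

**Upper bound.** Let $\bar\xi$ and $\bar g=\Theta(\bar\xi+w)$ be the particle averages. Apply $k-1$ orthonormal contrasts, each with coefficients summing to zero, to the pairs $(\xi^{(i)},g^{(i)})$. This yields pairs $(\xi_i',g_i')$ with $g_i'=\Theta\xi_i'$. The $\xi_i'$ are standard Gaussian, independent of each other and of $\bar\xi$. We have

$$\mathbb E[\bar g]=\Theta w,\qquad \mathbb E\big[\tfrac k2\|\bar g\|^2\bar\xi\big]=\Theta^2w,\qquad \mathbb E[g_i'\xi_i'^\top]=\Theta,\qquad \mathbb E[g_i'g_i'^\top]=\Theta^2.$$

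Products of these independent factors estimate $\Theta^jw$ without bias for every $1\le j\le2k$. A linear combination therefore has mean $-\Theta\,p_{2k,\kappa_t}(\Theta)w$. By (4), its relative bias is at most $\varepsilon_{2k}(\kappa_t)$.

**Lower bound.** Let an estimator have relative bias $b<\infty$. Fix the target $\mathcal N(0,\sigma^2I_d)$ and the point $x=0$. As the reward varies, $w$ ranges over $\mathbb R^d$, and $\Theta$ ranges over all symmetric matrices with spectrum in $[0,\kappa_t-1]$. The whitened estimator is a function $F(Z,\mathbf Y)$ of

$$Z=[\xi^{(1)},\dots,\xi^{(k)},g^{(1)},\dots,g^{(k)}]\in\mathbb R^{d\times2k},\qquad \mathbf Y=(Y_1,\dots,Y_k).$$

*Step 1: symmetrization.* Replace $F$ by the Haar average $\int O^\top F(OZ,\mathbf Y)\,dO$ over the orthogonal group. The class of pairs $(\Theta,w)$ is rotation invariant, so the bias is still at most $b$.

Now $F(OZ,\mathbf Y)=OF(Z,\mathbf Y)$. Applying this to the reflection that fixes the column space of $Z$ shows that $F$ lies in that space. The coefficient vector $Z^+F$ is rotation invariant. Hence
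$$F=Z\alpha(S),\qquad S=(Z^\top Z,\mathbf Y),$$
for a measurable function $\alpha$ that may depend on $d$.

*Step 2: the instances.* Put $K=2k$ and fix $\varepsilon<\varepsilon_K(\kappa_t)$. Take nodes $\theta_0,\dots,\theta_K$ and weights $\pi_j$ from Lemma 7. For a vector $n$ of positive integers, let $\Theta$ be diagonal with $\theta_j$ repeated $2n_j$ times. Choose a coordinate vector $u_j$ in block $j$, and set

$$w=\sum_j\omega_ju_j,\qquad \omega_j=\sqrt{\pi_j}\,\frac{1+\theta_j}{\theta_j},\qquad f_j(n)=-\frac{\mathbb E_n\langle F,u_j\rangle}{\theta_j\omega_j}.$$

The whitened exact field is the unit vector $-\sum_j\sqrt{\pi_j}\,u_j$. The bias bound and Cauchy–Schwarz give

$$\sum_j\pi_j\,|1-(1+\theta_j)f_j(n)|\le b. \tag{B1}$$

*Step 3: the polynomial identity.* We claim that, if all $n_l\ge2$, the numbers $f_j(n-e_j)$ are the values at $\theta_j$ of a polynomial of degree $<K$.

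The statistic $S$ is a sum of independent contributions from the coordinates. A coordinate with eigenvalue $\theta$ and offset $\omega$ gives the row $(\eta,\ \theta(\eta+\omega\mathbf 1))$ of $Z$, where $\eta\sim\mathcal N(0,I_k)$. Its contribution to a linear functional $\Lambda(S)$ is

$$\tfrac12\eta^\top B_0\eta+\theta\,\eta^\top B_1(\eta+\omega\mathbf 1)+\tfrac12(\eta+\omega\mathbf 1)^\top(\theta B_2+\theta^2B_3)(\eta+\omega\mathbf 1).$$

The $k\times k$ matrices $B_i$ depend only on $\Lambda$, and $B_0,B_2,B_3$ are symmetric. For small $\Lambda$, reweighting by $e^{-\Lambda(S)}$ makes $\eta$ Gaussian with precision matrix

$$D(\theta)=I+B_0+\theta(B_1+B_1^\top+B_2)+\theta^2B_3.$$

The two halves of the row then have means

$$-\theta\omega\,D(\theta)^{-1}(B_1+B_2+\theta B_3)\mathbf 1\qquad\text{and}\qquad\theta\omega\,D(\theta)^{-1}(I+B_0+\theta B_1^\top)\mathbf 1.$$

The adjugate of $D(\theta)$ has degree at most $2k-2$. So the reweighted mean of the row is $\theta\omega\,P_\Lambda(\theta)/\det D(\theta)$, where $P_\Lambda$ is a vector polynomial of degree at most $2k-1$.

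A coordinate with zero offset contributes the factor $\det D(\theta)^{-1/2}$ to $\mathbb E[e^{-\Lambda(S)}]$. Deleting two such coordinates from block $j$ cancels the denominator:

$$\frac{\mathbb E_{n-e_j}\big[Z^\top u_j\,e^{-\Lambda(S)}\big]}{\theta_j\omega_j}=P_\Lambda(\theta_j)\ \mathbb E_n\big[e^{-\Lambda(S)}\big].$$

Define the vector measures $\nu_j(\cdot)=\mathbb E_{n-e_j}[Z^\top u_j\mathbf 1_{S\in\cdot}]/(\theta_j\omega_j)$. If $(c_j)$ annihilates degree $<K$, the Laplace transform of $\sum_jc_j\nu_j$ vanishes near zero. Hence $\sum_jc_j\nu_j=0$.

All the instances $n-e_j$ have the same dimension, so they share the same $\alpha$. Integrate $\alpha\mathbf 1_{\|\alpha\|\le T}$ against this identity and let $T\to\infty$. Since $\langle F,u_j\rangle=\alpha(S)^\top Z^\top u_j$ is integrable, dominated convergence gives $\sum_jc_jf_j(n-e_j)=0$. This proves the claim, and Lemma 7 yields

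$$\sum_j\pi_j\,|1-(1+\theta_j)f_j(n-e_j)|\ge\varepsilon. \tag{B2}$$

*Step 4: averaging.* Sum (B2) over the $\binom{N+K}{K}$ vectors $n$ with entries at least $2$ and total $N+2K+2$. For each $j$, the map $n\mapsto n-e_j$ sends these injectively into the $\binom{N+2K}{K}$ vectors with entries at least $1$ and total $N+2K+1$. All terms are nonnegative, so (B1) gives

$$\varepsilon\binom{N+K}{K}\le b\binom{N+2K}{K}.$$

Let $N\to\infty$, and then $\varepsilon\uparrow\varepsilon_{2k}(\kappa_t)$. ∎

### B.4 Proof of Theorem 3

Write $P=\Sigma^{-1}$, $L=\kappa-1$ and $\varepsilon=\varepsilon_k(\kappa)$, so that $H\preceq LP$. Put $S=I+\tau^2\tilde\Sigma$ and $\zeta=S^{-1/2}(z-\tau\tilde\mu)$. Since $m+v^*=\tilde\mu+\tau\tilde\Sigma S^{-1}(z-\tau\tilde\mu)$, equation (7) becomes

$$\frac{d\zeta}{d\tau}=S^{-1/2}(v-v^*).$$

Moreover $\zeta_0=x_0$, $x_1=\tilde\mu+\tilde\Sigma^{1/2}\zeta_\infty$ and $x_1^*=\tilde\mu+\tilde\Sigma^{1/2}\zeta_0$.

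Let $e(\theta)=Q_{k,\kappa_t}(\theta)/(1+\theta)$, which is bounded by $\varepsilon$ on $[0,\kappa_t-1]$. By Proposition 2,

$$v-v^*=C^{1/2}\Theta\,e(\Theta)\,w=CH^{1/2}\,e(H^{1/2}CH^{1/2})\,H^{1/2}(m-a).$$

Since $S\succeq I$, it follows that $\|d\zeta/d\tau\|\le\varepsilon L\,\|CP^{1/2}\|\,\|P^{1/2}(m-a)\|$.

To bound the last factor, expand
$$m-a=(\mu-a)+\tau^2C(\tilde\mu-\mu)+\tau CS^{1/2}\zeta.$$
Let $a_0=\|P^{1/2}(\mu-a)\|$. Equation (5) at $t=0$ gives $\|P^{1/2}(\tilde\mu-\mu)\|\le a_0$. The matrix $\tau^2C$ is a contraction that commutes with $P$. Finally, $S\preceq I+\tau^2\Sigma=\Sigma C^{-1}$ gives $\|P^{1/2}\tau CS^{1/2}\|^2\le\|\tau^2C\|\le1$. Therefore

$$\|d\zeta/d\tau\|\le\varepsilon L\,\|CP^{1/2}\|\,(2a_0+\|\zeta\|).$$

If $p_i$ are the eigenvalues of $P$, then $\|CP^{1/2}\|=\max_i\sqrt{p_i}/(p_i+\tau^2)$. Its integral over $\tau\le\sqrt{p_{\min}}$ is $\pi/4$, as is its integral over $\tau\ge\sqrt{p_{\max}}$. In between, it is at most $1/(2\tau)$. The total integral is at most $J$, so $\zeta_\infty$ exists, and Grönwall's inequality gives

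$$\|\zeta_\infty-\zeta_0\|\le(e^{\varepsilon LJ}-1)(2a_0+\|\zeta_0\|).\qquad∎$$

### B.5 Proof of Theorem 4

Let $\theta_j$ be the distinct eigenvalues of $\sigma^2H$, with spectral projections $\Pi_j$. Put $\Psi=\tau^2\sigma^2/(1+\tau^2\sigma^2)$ and $\zeta=\sqrt{1-\Psi}\,z$. Then $C=\sigma^2(1-\Psi)I$ and $w=\tau\sigma\zeta$, and $\Theta$ has eigenvalues $(1-\Psi)\theta_j$.

Equation (7) gives $d\zeta/d\tau=\sqrt{1-\Psi}\,v$. Using Lemma 8 and $d\Psi/d\tau=2\tau\sigma^2(1-\Psi)^2$, we obtain

$$\frac{d}{d\Psi}\Pi_j\zeta=-\frac{\theta_j\varphi_j}{2}\,\Pi_j\zeta,\qquad \zeta|_{\Psi=0}=x_0,\qquad x_1=\sigma\,\zeta|_{\Psi=1}. \tag{9}$$

Here $\varphi_j$ is the filter value on the $j$th eigenspace. Stability says that $|\varphi_j|\le B$, where continuity covers the case $\Pi_j w=0$. The tilted variance on this eigenspace is $\sigma^2/(1+\theta_j)$.

**Part (i).** Let $q$ attain $\Delta_k$, and use Proposition 2 with $p=q'$ at all times. The flow (9) is linear, and $\int_0^1\theta\,q'((1-\Psi)\theta)\,d\Psi=q(\theta)$. The output variance on the $j$th eigenspace is thus $\sigma^2e^{-q(\theta_j)}$, as required.

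**Part (ii).** Choose at most $k+1$ nodes $\theta_j$ on which the best approximation error is $\Delta_k$. We may discard the node $0$, where the error always vanishes. Give each remaining node multiplicity $2N$, so that $n=(N,\dots,N)$.

Lemma 9 compares different instances. To use it within one instance, we prove the following claim. For fixed $t\in(0,1)$ and $K<\infty$,

$$\sup_{\|\omega\|^2\le KN}|\varphi_j(n,\omega)-\varphi_j(n-e_j,\omega)|\longrightarrow0\qquad(N\to\infty). \tag{10}$$

In the instance $n-e_j$, rotate block $j$ so that a single coordinate carries its offset. For particle $i$, let $V_i$ be half the squared norm of the other coordinates of that block. It has a Gamma law of shape $N'=N-3/2$. Let $U$ be the random variable whose mean defines $\varphi_j$ in Lemma 8. By polynomial growth, $\|U\|_{L^2}=O(N^\ell)$ for a fixed integer $\ell\ge1$. Define

$$a_N(s)=\mathbb E\Big[U\prod_{i=1}^k\frac{\Gamma(N')\,V_i^{\,s}}{\Gamma(N'+s)}\Big].$$

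For an integer $s\ge0$, the product is the likelihood ratio that adds $2s$ coordinates to block $j$. Thus $a_N(s)=\varphi_j(n+(s-1)e_j,\omega)$, which lies in $[-B,B]$.

For complex $|s|\le\sqrt N$ and large $N$, each factor has squared $L^2$ norm

$$\frac{\Gamma(N')\,\Gamma(N'+2\operatorname{Re}s)}{|\Gamma(N'+s)|^2}=O(1).$$

Indeed, the terms of order zero and one in the logarithm cancel, and $(\log\Gamma)''=O(1/N)$ in this region. So $a_N$ is analytic and $O(N^\ell)$ on that disc. By Cauchy's estimates, on each fixed bounded set it is within $O(N^{-1/2})$ of its Taylor polynomial of degree $2\ell$.

Suppose that (10) fails along a sequence. The Taylor polynomials are bounded at $0,1,\dots,2\ell$, so a subsequence converges to a polynomial. The limit is bounded by $B$ at every nonnegative integer, so it is constant. Then $a_N(1)-a_N(0)\to0$ along the subsequence, a contradiction. This proves (10).

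Now let $(c_j)$ annihilate degree $<k$ on the nodes $\theta_j$. It does so on the rescaled nodes $(1-\Psi)\theta_j$ too. With probability tending to one, $\|\Pi_jx_0\|^2\le3N$ for all $j$. On this event, (9) and stability give $\|\omega\|^2\le K_tN$ at each time $t<1$, with $K_t$ deterministic.

By Lemma 9 and (10), $\sum_jc_j\varphi_j\to0$ at each such time, uniformly on the event. The sum is also bounded by $B\sum_j|c_j|$. Integrating (9) and using dominated convergence, we get

$$\sum_j\frac{c_j}{\theta_j}\log\frac{\|\Pi_jx_1\|^2}{\sigma^2\|\Pi_jx_0\|^2}=-\int_0^1\sum_jc_j\varphi_j\,d\Psi=o_{\mathbb P}(1).$$

The vectors $(c_j/\theta_j)_j$ form the orthogonal complement of $\{(q(\theta_j))_j:\deg q\le k,\ q(0)=0\}$. Also $\|\Pi_jx_0\|^2/(2N)\to1$ in probability. Hence, for some random polynomial $q$ of this kind,

$$\log\frac{\|\Pi_jx_1\|^2}{\operatorname{tr}(\Pi_j\tilde\Sigma)}=\log(1+\theta_j)-q(\theta_j)+o_{\mathbb P}(1)\qquad\text{for all }j.$$

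The choice of nodes gives the lower bound. The statement for the tilt is the law of large numbers.

**Part (iii).** Substitute $\theta=\frac{\kappa-1}2(1-\cos\phi)$. Then $1+\theta$ is proportional to $|1-\beta e^{i\phi}|^2$, so

$$f(\phi):=\log(1+\theta)=\text{const}-2\sum_{j\ge1}\frac{\beta^j}{j}\cos j\phi.$$

Truncating at degree $k$ and subtracting the value at $\theta=0$ gives $\Delta_k\le4\sum_{j>k}\beta^j/j\le2\sqrt\kappa\,\beta^k/k$.

For the lower bound, use the operator $\mathsf V=2\mathsf F_{2k}-\mathsf F_k$. It has norm at most $3$ and fixes trigonometric polynomials of degree at most $k$. Its multiplier lies in $[0,1]$ and vanishes for $j\ge2k$. Hence

$$4\Delta_k\ge|f(0)-\mathsf Vf(0)|\ge2\sum_{j=2k}^{4k-1}\frac{\beta^j}{j}\ge(2\log2)\,\beta^{4k}.\qquad∎$$

### B.6 Proof of Proposition 5

Apply Lemma 7 with $j$ in place of $k$, at a level strictly between $\varepsilon$ and $\varepsilon_j(\kappa_t)$. Give each node $\theta_0,\dots,\theta_j$ multiplicity $N$, and set $w=0$.

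Letting $w\to0$ within each block, as in Appendix B.2, shows that $|1-(1+\theta_l)\varphi(\theta_l)|\le\varepsilon$ for all $l$. The vector $(\varphi(\theta_l))_l$ is therefore a fixed positive distance from the hyperplane of values of polynomials of degree $<j$. Equivalently, its divided difference satisfies $|\varphi[\theta_0,\dots,\theta_j]|\ge c'>0$.

The divided difference of $s/(1+s\theta)$ is $(-1)^j\prod_l s/(1+s\theta_l)$. Under reweighting by $e^{sY}$, the variables $(1-\|\Pi_l\xi\|^2/N)/\theta_l$ are independent, with means $s/(1+s\theta_l)$. Comparing Laplace transforms with (8) gives

$$\varphi[\theta_0,\dots,\theta_j]=(-1)^j\,\mathbb E\Big[W_t\prod_{l=0}^j\frac{1-\|\Pi_l\xi^{(1)}\|^2/N}{\theta_l}\Big].$$

The product has mean zero and variance $(2/N)^{j+1}\prod_l\theta_l^{-2}$. Cauchy–Schwarz gives the lower bound.

For the upper bound, $Y-\mathbb E[Y]$ has $L^p$ norm $O(\sqrt d)$ for each fixed $p$ when $\|w\|^2=O(d)$. Homogeneity and shift invariance then give $\operatorname{Var}\hat c_i=O(d^{\,i})$ for $i\ge2$, and the case $i=1$ is immediate. ∎

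### B.7 Proof of Theorem 6(i)

Work in the variables of (7). Put $L=e^{\lambda R}-1$, $\varepsilon=\varepsilon_k$, $Q=Q_{k,e^{\lambda R}}$ and $h_0=\mathbb E_{\rho_1}[e^{\lambda r}]$. Let $\mathbf j$ be the posterior covariance of $X$ and $e^{\lambda r(X)}$, so that $\mathbf j=hv^*$ and $\nabla_zh=\tau\mathbf j$. By independence of the particles, the field of (6) is

$$v=p_{k,e^{\lambda R}}(h-1)\,\mathbf j=\frac{f'(h)}{f(h)}\,\mathbf j,\qquad f(h):=\frac h{h_0}\exp\Big(-\int_{h_0}^h\frac{Q(u-1)}u\,du\Big).$$

*The flow is well defined.* Since $\rho_1$ is sub-Gaussian, all these fields are smooth in $(\tau,z)$. Choose $c>0$ with $\mathbb E_{\rho_1}e^{c\|X\|^2}<\infty$. The Gibbs variational inequality and Jensen's inequality give

$$c\,\mathbb E_{\rm post}\|X\|^2\le\operatorname{KL}({\rm post}\,\|\,\rho_1)+O(1)\le\tau\|z\|\big(\mathbb E_{\rm post}\|X\|+O(1)\big)+O(1+\tau^2).$$

So $m+v$ grows at most linearly in $z$, locally uniformly in $\tau$, and generates a flow of diffeomorphisms.

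*A transport equation.* Let $\rho$ be the density of $\tau X+I_0$. The unguided and exactly guided flows give

$$\partial_\tau\rho+\nabla\cdot(\rho m)=0,\qquad \partial_\tau(h\rho)+\nabla\cdot(h\rho m+\rho\mathbf j)=0.$$

Thus $\rho\,(\partial_\tau+m\cdot\nabla)h=-\nabla\cdot(\rho\mathbf j)$. For every $C^2$ function $\Phi$, the chain rule now gives

$$\partial_\tau\big(\Phi(h)\rho\big)+\nabla\cdot\big(\Phi(h)\rho m+\Phi'(h)\rho\mathbf j\big)=\Phi''(h)\,\tau\|\mathbf j\|^2\rho. \tag{11}$$

For $\Phi=f$, the left side is the continuity operator of our flow applied to $f(h)\rho$. The density $\nu$ of the flow solves the same equation without the source term, and the two agree at $\tau=0$. Integrating along characteristics,

$$\|\nu-f(h)\rho\|_{L^1}\le\int_0^\tau\mathbb E_\rho\big[|f''(h)|\,\tau'\|\mathbf j\|^2\big]\,d\tau'. \tag{12}$$

*Bounding the source.* Direct differentiation gives $f''/f=-Q'/h-Q(1-Q)/h^2$, with $Q$ and $Q'$ evaluated at $h-1$. We have $|\log(fh_0/h)|\le\varepsilon\lambda R$, and Markov's inequality gives $|Q'|\le2k^2\varepsilon/L$. Hence $|f''|\le\Phi''$ on $[1,1+L]$ for

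$$\Phi(h)=\frac{\varepsilon\,e^{\varepsilon\lambda R}}{h_0}\Big(\frac{k^2(h-1)^2}{L}+2h\log h\Big)\ge0.$$

Integrate (11) for this $\Phi$ over space and time. The flux is integrable, so the divergence contributes nothing. The right side of (12) is therefore at most

$$\mathbb E_\rho[\Phi(h)]\le\varepsilon\,e^{\varepsilon\lambda R}(k^2+2\lambda R).$$

Here we used $(h-1)^2\le Lh$, $\log h\le\lambda R$ and $\mathbb E_\rho[h]=h_0$.

The exactly guided density is $h\rho/h_0$, and $\|f(h)\rho-h\rho/h_0\|_{L^1}\le\varepsilon\lambda R\,e^{\varepsilon\lambda R}$. So the total variation error is at most $\frac12e^{\varepsilon\lambda R}(k^2+3\lambda R)\,\varepsilon$. This proves the claim when $\varepsilon\lambda R\le1/3$. Otherwise the claimed bound exceeds one. ∎

### B.8 Proof of Theorem 6(ii) and (iii)

Keep $L=e^{\lambda R}-1$. Suppose that $r\in\{0,R\}$ on the support of the target, and let $q$ be the posterior probability of $\{r=R\}$. Then (3) reads

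$$v=P_t(q)\operatorname{Cov}(X,\mathbf 1_{r=R}),\qquad P_t(q)=\mathbb E\big[W_t(\lambda R,Y_2,\dots,Y_k)-W_t(0,Y_2,\dots,Y_k)\big].$$

The function $P_t$ is a polynomial of degree $<k$, with coefficients continuous in $t\in[0,1]$. Exact guidance has $P^*(q)=L/(1+Lq)$ in its place.

**Lemma 10 (A local error changes a mode weight).** *Suppose that $P_0-P^*$ has constant sign and absolute value at least $\delta>0$ on an interval $I\subseteq[0,1]$. Then $\operatorname{err}(W)\ge\min\{\delta|I|,2\}/64$.*

*Proof.* Let $q_0$ be the midpoint of $I$, and put $\eta=|I|/4$. Take $X=(MU,V)$, where $M$ is large, $U$ is a uniform sign, and $V\in\{0,1\}$ has $\mathbb P(V=1\mid U)=q_0+\eta U$. Let $r=RV$ on the support. Under the tilt, $U$ has mean
$$\tanh\alpha:=\frac{L\eta}{1+Lq_0}\le\frac12.$$

In the time variable $u=M\tau$, the posterior is proportional to the prior times $\exp\big(uz_1U+(\tau z_2-\tau^2/2)V\big)$. Equation (7) becomes

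$$\frac{dz_1}{du}=\mathbb E_{\rm post}[U]+P_t(q)\operatorname{Cov}_{\rm post}(U,V),\qquad \frac{dz_2}{du}=O(1/M).$$

As $M\to\infty$, this bounded field converges locally uniformly in $(u,z)$. Its solutions therefore converge on bounded intervals of $u$, and the limiting first coordinate solves

$$\frac{dz_1}{du}=T+\eta(1-T^2)\,P_0(q_0+\eta T),\qquad T=\tanh(uz_1). \tag{13}$$

With $P^*$ in place of $P_0$, the right side equals $\tanh(uz_1+\alpha)$.

Set $\gamma=\min\{\eta\delta,1/2\}/4$. Then $e^{2(\alpha+\gamma)}\le4$, so
$$|\tanh(y+\alpha\pm\gamma)-\tanh(y+\alpha)|\le\eta\delta\operatorname{sech}^2y\qquad\text{for all }y.$$

Suppose first that $P_0-P^*\ge\delta$ on $I$. The field (13) then dominates $\tanh(uz_1+\alpha+\gamma)$. The latter is the unguided field for a sign $U'$ of mean $\tanh(\alpha+\gamma)$, whose flow has the law of $uU'+\mathcal N(0,1)$. By comparison of scalar ODEs and Fatou's lemma,

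$$\liminf_{u\to\infty}\ \liminf_{M\to\infty}\ \mathbb P\big(z_1(u)>u/2\big)\ge\tfrac12\big(1+\tanh(\alpha+\gamma)\big).$$

Such trajectories cannot return. For all $z_2$ and $\tau$, the posterior odds of $U=1$ are within a factor $3$ of $e^{2uz_1}$. Since $P_t$ is uniformly bounded on $[0,1]$, there is a $y_*$, independent of $M$, such that $dz_1/du>1/2$ whenever $uz_1\ge y_*$. Once $z_1(u)>u/2$ with $u^2\ge2y_*$, this inequality holds forever.

The first coordinate of $x_t$ then stays above $tM/2$, while the tilt gives positive first coordinates probability $\frac12(1+\tanh\alpha)$. Choosing $u$ and then $M$ large makes the excess probability at least

$$\tfrac\gamma2\operatorname{sech}^2(\alpha+\gamma)-o(1)>\gamma/4=\min\{\delta|I|,2\}/64.$$

If $P_0-P^*\le-\delta$ on $I$, the same argument applies with $\alpha-\gamma$ and the event $z_1(u)<-u/2$. ∎

**Part (ii).** The polynomial $1-P_0/P^*$ has degree at most $k$. By Lemma 7 with $\theta=Lq$, its maximum modulus on $[0,1]$ is at least $\varepsilon_k$. By Markov's inequality, it keeps its sign and at least half its maximum modulus on an interval of length $1/(4k^2)$. Since $P^*\ge1-e^{-\lambda R}$, Lemma 10 applies with $\delta=(1-e^{-\lambda R})\varepsilon_k/2$ and gives the bound.

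**Part (iii).** The hypothesis gives $L\ge224k^2$. Put $q(\phi)=(1-\cos\phi)/2$ and $g(\phi)=q'(\phi)P_0(q(\phi))$. This is an odd trigonometric polynomial of degree at most $k$, and it vanishes at $0$ and $\pi$. We consider two cases.

*Case $\|g\|\le16k$.* Bernstein's inequality gives $|g(\phi)|\le16k^2\phi$. Hence $|P_0|\le16\pi k^2\le L/4$ on $[0,1/2]$. On $I=[0,1/L]$ we have $P^*\ge L/2$, so Lemma 10 applies with $\delta|I|=1/4$.

*Case $\|g\|>16k$.* Let $\phi_0\in[0,\pi]$ maximize $|g|$. By Bernstein's inequality, $\phi_0\in[1/k,\pi-1/k]$. For the same reason, $g$ has constant sign and $|g|\ge8k$ on the window $|\phi-\phi_0|\le1/(2k)$. On that window,
$$q'P^*\le\cot(\phi/2)\le4k,$$
so $P_0-P^*$ has constant sign and $|P_0-P^*|\ge4k/q'$.

The function $q'=\frac12\sin\phi$ is nonnegative and concave on the doubled window, so it varies by a factor of at most $3$ on the window itself. Lemma 10 therefore applies to the image of the window, with $\delta|I|\ge4/3$.

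In both cases, $\operatorname{err}(W)\ge1/256$. The final assertion of the theorem follows from (i), (ii) and $\beta(e^{\lambda R})=\tanh(\lambda R/4)$. ∎
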